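\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}

\title{A sharp convergence bound for alternating iteration schemes with proper G-weak regular splittings of type II}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shekhar and Sharma proved that the three-step alternating iteration scheme converges for proper G-weak regular splittings of type II of a group monotone matrix $A$. We determine how slow this convergence can be. We attach to $A$ a number $\beta<1$, which is the spectral radius of the Jacobi matrix when $A$ is a nonsingular $M$-matrix. We prove that any $m$ such splittings, with individual convergence factors $\rho_1,\dots,\rho_m$, give an alternating scheme with convergence factor at most $\prod_{i}\bigl(\beta+(1-\beta)\rho_i\bigr)$. For $m\ge2$ and any prescribed $\beta,\rho_1,\dots,\rho_m\in[0,1)$, every smaller nonnegative value is attained for some nonsingular $M$-matrix. For no individual monotone matrix can $\beta$ be replaced by a number below $\beta^2$. We also show that an arbitrary infinite sequence of such splittings gives convergence to $A^{\#}b$ whenever $\sum_k(1-\rho_k)=\infty$, and we give a necessary and sufficient condition for this convergence to hold from every starting index.

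\medskip\noindent
\emph{Keywords:} linear systems, alternating iterative method, group inverse, weak regular splitting, convergence rate.
\end{abstract}

\section{Introduction}

Consider a linear system
\begin{equation}\label{system}
Ax=b,\qquad A\in\R^{n\times n},\quad b\in\R^n,
\end{equation}
whose coefficient matrix may be singular but satisfies $\operatorname{rank}(A)=\operatorname{rank}(A^2)$. Such a matrix has a \emph{group inverse} $A^{\#}$, characterized by $AA^{\#}A=A$, $A^{\#}AA^{\#}=A^{\#}$ and $AA^{\#}=A^{\#}A$. If \eqref{system} is consistent, then $A^{\#}b$ solves it. The matrix $A$ is \emph{group monotone} if $A^{\#}\ge0$ entrywise, and \emph{monotone} if it is also nonsingular.

Following Berman and Plemmons \cite{BP74}, we call $A=U-V$ a \emph{proper splitting} if $U$ has the same range and null space as $A$. It gives the iteration $x^{k}=U^{\#}Vx^{k-1}+U^{\#}b$, which converges to $A^{\#}b$ for all initial vectors exactly when $\rho(U^{\#}V)<1$ \cite{Wei}. A proper splitting with $U^{\#}\ge0$ is called \emph{proper G-weak regular}
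\begin{enumerate}
\item \emph{of type I} if $U^{\#}V\ge0$,
\item \emph{of type II} if $VU^{\#}\ge0$.
\end{enumerate}
We shorten these names to \emph{type I splitting} and \emph{type II splitting}. For nonsingular $A$ they are the usual weak regular splittings of the two types.

Given proper splittings $A=U_k-V_k$, we study the scheme
\begin{equation}\label{scheme}
x^{k}=U_k^{\#}V_kx^{k-1}+U_k^{\#}b,\qquad k=1,2,\dots.
\end{equation}
When $m$ splittings are repeated cyclically, this is the \emph{$m$-step alternating scheme}, with iteration matrix
\begin{equation}\label{H}
\cH=U_m^{\#}V_m\cdots U_2^{\#}V_2\,U_1^{\#}V_1 .
\end{equation}

Benzi and Szyld \cite{BS} proved that $\rho(\cH)<1$ for two type I splittings of a monotone matrix. Climent and Perea \cite{CP} obtained the same conclusion for type II. Mishra \cite{Mishra} and Giri and Mishra \cite{GM} carried the two-step theory over to rectangular matrices. Nandi, Sahoo and Mishra \cite{NSM} introduced the three-step scheme and proved its convergence for type I splittings of a group monotone matrix. Our starting point is the main convergence theorem of Shekhar and Sharma \cite[Theorem 3.5]{SS}: \emph{three type II splittings of a group monotone matrix satisfy $\rho(\cH)<1$.}

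These convergence theorems give no rate. One would like to estimate $\rho(\cH)$ from the individual factors $\rho_i=\rho(U_i^{\#}V_i)$. The inequality $\rho(\cH)\le\min_i\rho_i$ is known under further assumptions. These include regularity of the splittings \cite{BS,NSM}, their being of both types \cite[Theorem 3.17]{SS}, or entrywise inequalities involving the splitting induced by $\cH$ \cite[Theorem 3.15]{SS}. In the singular case these results also assume range and null space conditions. Under the type II hypothesis alone, we know of no earlier estimate in terms of the $\rho_i$. In fact, $\rho(\cH)$ can be arbitrarily close to $1$ while $\rho_1=\rho_2=\rho_3=0$ (Example \ref{ex:three}).

The purpose of this article is to show that one further number, depending only on $A$, yields a sharp estimate. We define the \emph{Jacobi radius} $\beta=\beta(A)\in[0,1)$ of a nonzero group monotone matrix, and prove that any $m$ type II splittings of $A$ satisfy
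\begin{equation}\label{intro}
\rho(\cH)\le\prod_{i=1}^m\bigl(\beta+(1-\beta)\rho_i\bigr)<1
\end{equation}
(Theorem \ref{main}). Thus the hypotheses of \cite[Theorem 3.5]{SS}, with any number of splittings, already determine a rate. For a nonsingular $M$-matrix, $\beta$ is the spectral radius of the Jacobi matrix. For $m\ge2$, the product in \eqref{intro} is the exact supremum of $\rho(\cH)$ over all matrices and type II splittings with the given $\beta,\rho_1,\dots,\rho_m$ (Theorem \ref{sharp}). Moreover, the constant $1-\beta$ is optimal within a factor of two for each individual monotone matrix (Theorem \ref{each}). Transposition gives the corresponding bound for type I, which sharpens the convergence theorems of \cite{BS,NSM}.

The proof produces one norm that works for all type II splittings of $A$, so it also applies when \eqref{scheme} uses a new splitting at every step. Weighted norms are a standard tool for weak regular splittings; see \cite{FS}. Bru, Elsner and Neumann \cite{BEN} treat infinite products of nonexpansive matrices that have a subsequence tending to a paracontraction. Our Theorem \ref{nonstat} allows $\rho_k\to1$ and includes a necessary and sufficient condition.

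Section \ref{sec2} fixes notation and collects preliminary facts. Section \ref{sec3} contains the bound, its extension to infinite sequences, and a comparison theorem. Section \ref{sec4} proves sharpness and gives examples.

\section{Preliminaries}\label{sec2}

We write $\cR(X)$, $\cN(X)$, $X^t$ and $\rho(X)$ for the range, null space, transpose and spectral radius of $X$. The vectors $e_j$ are the coordinate vectors, $\one$ is the vector of ones, and $\|\cdot\|$ is the $1$-norm. All inequalities between matrices or vectors are entrywise. We use the facts $\cN(A^{\#})=\cN(A)$ and $\rho(XY)=\rho(YX)$ without comment; the latter also holds for rectangular factors. A \emph{nonsingular $M$-matrix} is a monotone matrix with nonpositive off-diagonal entries. Its diagonal is positive, and its inverse is positive if it is irreducible \cite{BPbook}.

The first result lists the facts on nonnegative matrices that we need.

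\begin{theorem}[{\cite[Chapters 2 and 6]{BPbook}}]\label{PF}
Let $X\ge0$ be a square matrix.
\begin{itemize}
\item[(i)] $\rho(X)$ is an eigenvalue of $X$. If $X$ is irreducible, it has positive left and right eigenvectors for $\rho(X)$.
\item[(ii)] If $0\le Y\le X$, then $\rho(Y)\le\rho(X)$. In particular, $X_{jj}\le\rho(X)$.
\item[(iii)] If $w>0$ and $w^tX\le\alpha w^t$, then $\rho(X)\le\alpha$. If $0\ne y\ge0$ and $Xy\ge\alpha y$, then $\rho(X)\ge\alpha$.
\item[(iv)] If $\lambda>\rho(X)$, then $(\lambda I-X)^{-1}=\sum_{k\ge0}\lambda^{-k-1}X^k\ge\lambda^{-1}I$.
\end{itemize}
\end{theorem}

\begin{theorem}[{\cite{NSM}; see also \cite[Theorem 2.4]{SS}}]\label{proper}
If $A^{\#}$ exists and $A=U-V$ is a proper splitting, then $U^{\#}$ exists and $UU^{\#}=AA^{\#}$.
\end{theorem}

For proper splittings $A=U_k-V_k$, we put
\[
T_k=U_k^{\#}V_k,\qquad S_k=V_kU_k^{\#},\qquad \rho_k=\rho(T_k)=\rho(S_k).
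\]
The next lemma is essentially \cite[Theorem 3.3]{SS}, stated for any number of factors.

\begin{lemma}\label{TS}
Suppose that $A^{\#}$ exists and the splittings $A=U_k-V_k$ are proper. Then
\begin{equation}\label{basic}
A^{\#}S_k=A^{\#}-U_k^{\#}=T_kA^{\#}.
\end{equation}
For $k\ge l$ we have
\[
T_k\cdots T_l=A^{\#}S_k\cdots S_lA,\qquad S_k\cdots S_l=AT_k\cdots T_lA^{\#},
\]
and these two products have the same spectral radius. The iterates \eqref{scheme} satisfy
\begin{equation}\label{error}
x^k-A^{\#}b=T_k\cdots T_1(x^0-A^{\#}b).
\end{equation}
\end{lemma}

\begin{proof}
Let $P=AA^{\#}=U_kU_k^{\#}$. Multiplication by $P$ on either side fixes $A$, $A^{\#}$ and $U_k^{\#}$. Since $T_k=P-U_k^{\#}A$ and $S_k=P-AU_k^{\#}$, it also fixes $T_k$ and $S_k$, and \eqref{basic} follows. Hence $T_k\cdots T_lA^{\#}=A^{\#}S_k\cdots S_l$. Multiplying by $A$ on the right or on the left gives the two product formulas. Also,
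\[
\rho(A^{\#}S_k\cdots S_lA)=\rho(S_k\cdots S_lP)=\rho(S_k\cdots S_l).
\]
Finally, \eqref{basic} gives $T_kA^{\#}b+U_k^{\#}b=A^{\#}b$, which implies \eqref{error}.
\end{proof}

We will construct examples by prescribing the matrix $VU^{-1}$.

\begin{lemma}\label{realize}
Let $A$ be monotone, and let $S\ge0$ satisfy $\rho(S)<1$ and $A^{-1}S\le A^{-1}$. Then $A$ has a type II splitting $A=U-V$ with $VU^{-1}=S$.
\end{lemma}

\begin{proof}
Take $U=(I-S)^{-1}A$ and $V=SU$. Then $U-V=A$ and $U^{-1}=A^{-1}(I-S)\ge0$.
\end{proof}

\section{Convergence rate of alternating schemes for splittings of type II}\label{sec3}

Throughout this section, $A$ is a nonzero group monotone matrix.

\subsection{The Jacobi radius}

Starting from the columns of $A^{\#}$, repeatedly delete a column that is a nonnegative combination of the other remaining columns. Zero columns count as such combinations. When no further deletion is possible, let $f_1,\dots,f_q$ be the columns left, and put $F=[f_1,\dots,f_q]$. Then
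\begin{equation}\label{FEW}
F=A^{\#}E,\qquad A^{\#}=FW,
\end{equation}
where $E\in\R^{n\times q}$ consists of columns of the identity matrix and $W\in\R^{q\times n}$ is nonnegative. We fix these matrices. For nonsingular $A$, we have $F=A^{-1}$ and $E=W=I$.

\begin{definition}\label{def}
For $1\le j\le q$, let
\[
Q_j=\{z\in\R^q:\ z\ge0,\ z_j=0,\ Fz\le f_j\}.
\]
Let $\cZ$ be the set of $q\times q$ matrices whose $j$th column belongs to $Q_j$ for every $j$. Thus $Z\in\cZ$ if and only if $Z\ge0$, $Z$ has zero diagonal, and $FZ\le F$. The \emph{Jacobi radius} of $A$ is
\[
\beta(A)=\max_{Z\in\cZ}\rho(Z).
\]
\end{definition}

Each $Q_j$ contains $0$ and is compact, because the columns of $F$ are nonnegative and nonzero. So the maximum exists. The vectors $f_j$ represent the extreme rays of the pointed cone $A^{\#}\R^n_+$, and are therefore determined up to order and positive scaling. Such changes act on $\cZ$ by a similarity, so $\beta(A)$ depends only on $A$.

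Part (ii) of the next lemma is a known property of families of nonnegative matrices with independently chosen columns; see \cite{BN}. We include the short proof, which is a policy improvement argument in the manner of Howard \cite{Howard}.

\begin{lemma}\label{weight}
\begin{itemize}
\item[(i)] We have $\min_{z\in Q_j}\|f_j-Fz\|>0$ for each $j$, and $\beta(A)<1$.
\item[(ii)] For every $\lambda>\beta(A)$ there is a vector $w>0$ such that $w^tz\le\lambda w_j$ for all $j$ and all $z\in Q_j$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For $z\in Q_j$, the vector $f_j-Fz$ is nonnegative. It is nonzero because $f_j$ is not a nonnegative combination of the other columns of $F$. Compactness gives the first claim. With $u^t=\one^tF>0$, we obtain $u^tZ<u^t$ for every $Z\in\cZ$. Hence $\rho(Z)<1$ by Theorem \ref{PF}(iii), and so $\beta(A)<1$.

(ii) Choose $Z_0\in\cZ$ maximizing the continuous function $g(Z)=\one^t(\lambda I-Z)^{-1}\one$, and put $w^t=\one^t(\lambda I-Z_0)^{-1}>0$. Then $w^tZ_0=\lambda w^t-\one^t$. It therefore suffices to show that $w^tz\le w^tZ_0e_j$ for $z\in Q_j$.

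Suppose that $\varepsilon=w^t(z-Z_0e_j)>0$. Let $Z_1\in\cZ$ be obtained from $Z_0$ by replacing its $j$th column with $z$. Then $w^t(\lambda I-Z_1)=\one^t-\varepsilon e_j^t$, whence
\[
g(Z_1)=w^t\one+\varepsilon e_j^t(\lambda I-Z_1)^{-1}\one>w^t\one=g(Z_0).
\]
This contradicts the choice of $Z_0$.
\end{proof}

The following lemma explains the name and gives an explicit estimate.

\begin{lemma}\label{jacobi}
\begin{itemize}
\item[(i)] If $A=D-B$ is a nonsingular $M$-matrix with diagonal part $D$, then $\beta(A)=\rho(D^{-1}B)$.
\item[(ii)] If $A$ is monotone and $\kappa=\|A\|\,\|A^{-1}\|$, then $\beta(A)\le1-1/\kappa$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Since $A^{-1}BD^{-1}=A^{-1}-D^{-1}$, the matrix $BD^{-1}$ belongs to $\cZ$. Thus $\beta(A)\ge\rho(D^{-1}B)$.

Conversely, let $Z\in\cZ$ and $R=A^{-1}(I-Z)\ge0$. The diagonal entries of $AR=I-Z$ equal $1$, so
\[
1=D_{jj}R_{jj}-(BR)_{jj}\le D_{jj}R_{jj}.
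\]
Therefore $R\ge D^{-1}$, and $A^{-1}Z\le A^{-1}-D^{-1}=D^{-1}BA^{-1}$. By induction,
\[
0\le A^{-1}Z^k\le(D^{-1}B)^kA^{-1}.
\]
Taking $k$th roots of norms gives $\rho(Z)\le\rho(D^{-1}B)$.

(ii) Let $u^t=\one^tA^{-1}$, $z\in Q_j$ and $r=A^{-1}(e_j-z)\ge0$. Since $(Ar)_j=1$, we have $\|r\|\ge1/\|A\|\ge u_j/\kappa$. Thus $u^tz=u_j-\|r\|\le(1-1/\kappa)u_j$, and Theorem \ref{PF}(iii) applies.
\end{proof}

\subsection{The convergence bound}

For a type II splitting $A=U_k-V_k$, define the nonnegative $q\times q$ matrix
\[
X_k=WS_kE,
\]
and let $d_k$ be its largest diagonal entry. If $A$ is nonsingular, then $X_k=V_kU_k^{-1}$. The next lemma shows that these matrices carry all the information about the scheme, and that their off-diagonal parts are controlled by the sets $Q_j$.

\begin{lemma}\label{compress}
Let $A=U_k-V_k$ be type II splittings.
\begin{itemize}
\item[(i)] $U_k^{\#}=U_k^{\#}EW$ and $FX_k=F-U_k^{\#}E$.
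\item[(ii)] For $k\ge l$, we have $\rho(T_k\cdots T_l)=\rho(X_k\cdots X_l)$ and
\[
T_k\cdots T_l=FX_k\cdots X_lWA,\qquad T_k\cdots T_lF=FX_k\cdots X_l.
\]
\item[(iii)] $d_k\le\rho_k<1$, and for each $j$ there is $z\in Q_j$ such that
\begin{equation}\label{column}
X_ke_j=(X_k)_{jj}\,e_j+\bigl(1-(X_k)_{jj}\bigr)z .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(i) By \eqref{FEW}, $A^{\#}(I-EW)=0$. Since $\cN(U_k^{\#})=\cN(A^{\#})$, we also have $U_k^{\#}(I-EW)=0$. By \eqref{basic}, $FX_k=A^{\#}S_kE=F-U_k^{\#}E$.

(ii) Part (i) gives $S_k=S_kEW$. Writing $\Phi=S_k\cdots S_l$, we obtain $X_k\cdots X_l=W\Phi E$ and $\Phi EW=\Phi$. Hence $\rho(X_k\cdots X_l)=\rho(\Phi)$, and
\[
FX_k\cdots X_l=A^{\#}\Phi E,\qquad FX_k\cdots X_lWA=A^{\#}\Phi A.
\]
The assertions now follow from Lemma \ref{TS} and the identity $A^{\#}\Phi=T_k\cdots T_lA^{\#}$.

(iii) No column of $A^{\#}E=F$ vanishes, so no column of the nonnegative matrix $U_k^{\#}E$ vanishes. With $u^t=\one^tF$, part (i) gives $u^tX_k<u^t$. Thus $d_k\le\rho(X_k)=\rho_k<1$.

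Put $a=(X_k)_{jj}<1$ and $z=(X_ke_j-ae_j)/(1-a)$. Then $z\ge0$ and $z_j=0$. Moreover, $FX_ke_j\le f_j$ gives $Fz\le f_j$. So $z\in Q_j$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $A=U_i-V_i$, $1\le i\le m$, be proper G-weak regular splittings of type II of a nonzero group monotone matrix $A$, and let $\beta=\beta(A)$. Then
\begin{equation}\label{bound}
\rho(\cH)\le\prod_{i=1}^m\bigl(\beta+(1-\beta)d_i\bigr)
\le\prod_{i=1}^m\bigl(\beta+(1-\beta)\rho(U_i^{\#}V_i)\bigr)<1 .
\end{equation}
\end{theorem}

\begin{proof}
Fix $\lambda\in(\beta,1)$ and take $w$ from Lemma \ref{weight}(ii). Give $\R^q$ the norm $\|y\|_w=\sum_jw_j|y_j|$. The induced norm of a nonnegative matrix $X$ is $\max_j w^tXe_j/w_j$.

Apply \eqref{column} to $X_i$, and write $a=(X_i)_{jj}$. Then
\[
w^tX_ie_j\le aw_j+(1-a)\lambda w_j=\bigl(\lambda+(1-\lambda)a\bigr)w_j .
\]
Consequently,
\begin{equation}\label{norm}
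\|X_i\|_w\le\lambda+(1-\lambda)d_i\le\lambda+(1-\lambda)\rho_i .
\end{equation}
The vector $w$ does not depend on the splitting. By Lemma \ref{compress}(ii),
\[
\rho(\cH)=\rho(X_m\cdots X_1)\le\prod_{i=1}^m\bigl(\lambda+(1-\lambda)d_i\bigr).
\]
Letting $\lambda\downarrow\beta$ proves the first inequality. The others follow from $d_i\le\rho_i<1$ and $\beta<1$.
\end{proof}

The case $m=3$ contains \cite[Theorem 3.5]{SS}. For type I splittings we obtain the following form.

\begin{corollary}\label{typeI}
If $A=U_i-V_i$, $1\le i\le m$, are type I splittings of a nonzero group monotone matrix, then
\[
\rho(\cH)\le\prod_{i=1}^m\bigl(\beta(A^t)+(1-\beta(A^t))\rho_i\bigr)<1.
\]
\end{corollary}

\begin{proof}
The splittings $A^t=U_i^t-V_i^t$ are proper. They are of type II, since $V_i^t(U_i^t)^{\#}=T_i^t\ge0$. As $\cH^t=T_1^t\cdots T_m^t$, it remains to apply Lemma \ref{TS} and Theorem \ref{main} to these splittings in reverse order.
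\end{proof}

Combining these results with Lemma \ref{jacobi} gives explicit bounds for nonsingular matrices.

\begin{corollary}
Let $A=U_i-V_i$, $1\le i\le m$, be splittings of a nonsingular matrix $A$.
\begin{itemize}
\item[(i)] If $A$ is monotone and all the splittings are of type II, then
\[
\rho(\cH)\le\prod_{i=1}^m\Bigl(1-\frac{1-\rho_i}{\|A\|\,\|A^{-1}\|}\Bigr).
\]
\item[(ii)] If $A$ is an $M$-matrix with Jacobi matrix $J$, and the splittings are all of type I or all of type II, then
\[
\rho(\cH)\le\prod_{i=1}^m\bigl(1-(1-\rho(J))(1-\rho_i)\bigr).
\]
\end{itemize}
\end{corollary}

The next example illustrates the definition for a singular matrix.

\begin{example}
For the matrix of \cite[Example 3.1]{SS},
\[
A=\begin{bmatrix}1&0&1\\-2&4&-2\\0&0&0\end{bmatrix},\qquad
A^{\#}=\begin{bmatrix}1&0&1\\1/2&1/4&1/2\\0&0&0\end{bmatrix},
\]
we may take the first two columns of $A^{\#}$ as $F$. Then $Q_2=\{0\}$, so every matrix in $\cZ$ is strictly triangular and $\beta(A)=0$. Hence any type II splittings of $A$ satisfy $\rho(\cH)\le\rho_1\cdots\rho_m$. The deletion of columns matters here: keeping the two equal columns would have produced the value $1$ in Definition \ref{def}.
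\end{example}

\subsection{Infinite sequences of splittings and a comparison result}

We next allow \eqref{scheme} to use infinitely many different splittings, with no periodicity or compactness assumption.

\begin{theorem}\label{nonstat}
Let $A=U_k-V_k$, $k\ge1$, be any sequence of type II splittings of a nonzero group monotone matrix $A$.
\begin{itemize}
\item[(i)] For each $\lambda\in(\beta(A),1)$ there is a constant $c$, depending only on $A$ and $\lambda$, such that
\[
\|x^k-A^{\#}b\|\le c\,\|x^0-A^{\#}b\|\prod_{i=1}^k\bigl(\lambda+(1-\lambda)\rho_i\bigr).
\]
In particular, $x^k\to A^{\#}b$ whenever $\sum_k(1-\rho_k)=\infty$.
\item[(ii)] The sequence $x^k$ always has a limit, which need not be $A^{\#}b$.
\item[(iii)] The following conditions are equivalent:
\begin{itemize}
\item[(a)] for every $l\ge1$, $T_k\cdots T_l\to0$ as $k\to\infty$; that is, the scheme converges to $A^{\#}b$ from every initial vector and every starting index;
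\item[(b)] $\sum_k\|U_k^{\#}e_j\|=\infty$ for every $j$ such that $Ae_j\ne0$.
\end{itemize}
\end{itemize}
\end{theorem}

\begin{proof}
(i) By \eqref{error} and Lemma \ref{compress}(ii),
\[
x^k-A^{\#}b=FX_k\cdots X_1WA(x^0-A^{\#}b).
\]
The estimate follows from \eqref{norm} and the equivalence of norms. The product in the estimate is at most $\exp\bigl(-(1-\lambda)\sum_{i\le k}(1-\rho_i)\bigr)$.

(ii) Fix $l$, and put $\Phi_{l-1}=I$ and $\Phi_k=S_k\cdots S_l\ge0$ for $k\ge l$. By \eqref{basic},
\[
A^{\#}\Phi_k=A^{\#}\Phi_{k-1}-U_k^{\#}\Phi_{k-1}.
\]
Thus $A^{\#}\Phi_k$ is nonnegative and nonincreasing, so it converges, and
\begin{equation}\label{telescope}
\sum_{k\ge l}U_k^{\#}\Phi_{k-1}\le A^{\#}.
\end{equation}
It follows that both $T_k\cdots T_l=(A^{\#}\Phi_k)A$ and $\Phi_k=A(A^{\#}\Phi_k)$ converge. Taking $l=1$ proves (ii).

(iii) Assume (b), and let $\Phi=\lim_k\Phi_k$. If $\Phi_{jh}>0$, then for all large $k$,
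\[
U_k^{\#}\Phi_{k-1}e_h\ge\tfrac12\Phi_{jh}\,U_k^{\#}e_j .
\]
By \eqref{telescope}, $\sum_k\|U_k^{\#}e_j\|<\infty$. Condition (b) forces $Ae_j=0$, and hence $A^{\#}e_j=0$. So every nonzero row of $\Phi$ corresponds to a zero column of $A^{\#}$. Therefore $A^{\#}\Phi=0$, which gives (a).

Now suppose that $Ae_j\ne0$ and $\sum_k\|U_k^{\#}e_j\|<\infty$ for some $j$. Since $FWe_j=A^{\#}e_j\neq0$, there is $h$ with $W_{hj}>0$. Put $a_k=(X_k)_{hh}$. By Lemma \ref{compress}(i) and \eqref{column}, there are vectors $z^{(k)}\in Q_h$ such that
\[
U_k^{\#}e_j=U_k^{\#}EWe_j\ge W_{hj}\,U_k^{\#}Ee_h
=W_{hj}(1-a_k)\bigl(f_h-Fz^{(k)}\bigr)\ge0.
\]
Lemma \ref{weight}(i) now gives $\sum_k(1-a_k)<\infty$. Choose $l$ with $\prod_{k\ge l}a_k>0$. By Lemma \ref{compress}(ii),
\[
T_k\cdots T_lf_h=FX_k\cdots X_le_h\ge a_k\cdots a_l\,f_h .
\]
The right side does not tend to zero, so (a) fails.
\end{proof}

\begin{remark}
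The divergence condition in (i) is optimal as a condition on the numbers $\rho_k$. Let $A$ be monotone, and let $r_k\in(0,1)$ satisfy $\sum_k(1-r_k)<\infty$. The type II splittings with $U_k=A/(1-r_k)$ have $T_k=r_kI$. Hence $x^k$ does not tend to $A^{-1}b$ unless $x^0=A^{-1}b$.
\end{remark}

If some of the splittings are also of type I, the scheme can be compared with the shorter scheme that uses only those splittings. The argument is a multi-step form of the classical comparison between splittings of different types; see \cite{Woz} and \cite[Theorem 2.6]{SS}.

\begin{theorem}\label{compare}
Let $A=U_i-V_i$, $1\le i\le m$, be type II splittings of a nonzero group monotone matrix. Let $\Lambda$ be a nonempty set of indices for which the splitting is also of type I. Let $\cH_\Lambda$ be obtained from \eqref{H} by retaining only the factors $T_i$ with $i\in\Lambda$. Then $\rho(\cH)\le\rho(\cH_\Lambda)<1$.
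\end{theorem}

\begin{proof}
Put $\widehat T_i=T_i$ for $i\in\Lambda$ and $\widehat T_i=I$ otherwise. Then $\widehat T_i\ge0$, $S_i\ge0$, and $A^{\#}S_i\le\widehat T_iA^{\#}$ by \eqref{basic}. Moving $A^{\#}$ through the product one factor at a time gives
\[
0\le\cH^kA^{\#}=A^{\#}(S_m\cdots S_1)^k\le\cH_\Lambda^kA^{\#}.
\]
Since $\cH^k=\cH^kA^{\#}A$, we get $\|\cH^k\|\le\|\cH_\Lambda^k\|\,\|A^{\#}\|\,\|A\|$. Take $k$th roots, and apply Theorem \ref{main} to $\cH_\Lambda$.
\end{proof}

For three splittings of both types, this recovers \cite[Theorem 3.17]{SS} without its range and null space assumptions. It also shows that the three-step scheme then has a convergence factor no larger than that of any of its two-step schemes.

\section{Sharpness of the convergence bound}\label{sec4}

We first let the matrix vary with its Jacobi radius prescribed. We then keep the matrix fixed.

\subsection{When the Jacobi radius is prescribed}

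\begin{theorem}\label{sharp}
Let $m\ge2$ and $\beta,r_1,\dots,r_m\in[0,1)$, and put
\[
\theta=\prod_{i=1}^m\bigl(\beta+(1-\beta)r_i\bigr).
\]
For every $\tau$ with $0\le\tau<\theta$, there are a nonsingular $M$-matrix $A$ and $m$ type II splittings of $A$ such that
\[
\beta(A)=\beta,\qquad \rho(U_i^{-1}V_i)=r_i\quad(1\le i\le m),\qquad \rho(\cH)=\tau .
\]
\end{theorem}

\begin{proof}
We first find a nonsingular $M$-matrix $A_0$ and matrices $Y_i\ge0$ with
\begin{equation}\label{goal}
\beta(A_0)=\beta,\qquad A_0^{-1}Y_i\le A_0^{-1},\qquad \rho(Y_i)=r_i,\qquad \rho(Y_m\cdots Y_1)>\tau .
\end{equation}
If $\beta=0$, take the $1\times1$ matrices $A_0=[1]$ and $Y_i=[r_i]$.

Suppose that $\beta>0$, and define
\[
p(s)=\prod_{i=1}^m\bigl(r_i+(1-r_i)\beta s\bigr),\qquad c=\prod_{i=1}^m(1-r_i)\beta>0 .
\]
Choose an integer $L\ge1$ so large that
\[
\Bigl(\frac{c\,\theta^L}{mL+1}\Bigr)^{1/(L+1)}>\tau .
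\]
The polynomial $p^L$ has $mL+1$ nonnegative coefficients, with sum $p(1)^L=\theta^L$. So for some $\ell$, its coefficient $\gamma$ of $s^\ell$ satisfies $\gamma\ge\theta^L/(mL+1)$.

Put $n=m+\ell\ge2$, and index coordinates by the residues $0,\dots,n-1$ modulo $n$. Let $C$ be the cyclic shift, $Ce_j=e_{j+1}$. For $1\le i<m$, let $C_i$ be $C$ with column $i$ replaced by zero. Let $C_m$ be $C$ with column $0$ replaced by zero. Set
\[
A_0=I-\beta C,\qquad Y_i=r_iI+(1-r_i)\beta C_i .
\]
Lemma \ref{jacobi}(i) gives $\beta(A_0)=\beta$. Each $C_i$ is nilpotent, so $\rho(Y_i)=r_i$. Also,
\[
A_0^{-1}\beta C_i\le A_0^{-1}\beta C=A_0^{-1}-I,
\]
which implies $A_0^{-1}Y_i\le A_0^{-1}$.

It remains to estimate $\rho(Y)$ for $Y=Y_m\cdots Y_1$. Since $m\ge2$, column $i-1$ of $C_i$ has not been deleted. Thus $C_ie_{i-1}=e_i$ for $1\le i\le m$, and $Ye_0\ge c\,e_m$.

Expand $Y^L$ by choosing either $r_iI$ or $(1-r_i)\beta C_i$ from each of its $mL$ factors. All the resulting terms are nonnegative. Columns $m,\dots,n-1$ of every $C_i$ agree with those of $C$. Hence each term with exactly $\ell$ choices of the second kind maps $e_m$ to a multiple of $e_{m+\ell}=e_0$, and these multiples add up to $\gamma$. Therefore
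\[
Y^{L+1}e_0\ge c\gamma\,e_0 .
\]
By Theorem \ref{PF}(iii), $\rho(Y)\ge(c\gamma)^{1/(L+1)}>\tau$. This proves \eqref{goal}.

To obtain the value $\tau$ exactly, choose $\alpha\in[0,1)$ with $\alpha^m\rho(Y_m\cdots Y_1)=\tau$. Put
\[
A=A_0\oplus I_m,\qquad S_i=(\alpha Y_i)\oplus(r_ie_ie_i^t),
\]
where now $e_1,\dots,e_m$ are the coordinate vectors of $\R^m$. Then $\beta(A)=\beta$, $A^{-1}S_i\le A^{-1}$ and $\rho(S_i)=r_i$. The product of the second summands is zero, so $\rho(S_m\cdots S_1)=\tau$. Lemmas \ref{realize} and \ref{TS} complete the proof.
\end{proof}

In particular, these data decide exactly when alternation is guaranteed to be no slower than each single splitting.

\begin{corollary}
Let $m$, $\beta$, $r_i$ and $\theta$ be as in Theorem \ref{sharp}. The inequality $\rho(\cH)\le\min_ir_i$ holds for all nonzero group monotone matrices with Jacobi radius $\beta$, and all their type II splittings with $\rho_i=r_i$, if and only if $\theta\le\min_ir_i$.
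\end{corollary}

\begin{proof}
Sufficiency is Theorem \ref{main}. If $\theta>\min_ir_i$, apply Theorem \ref{sharp} with $\tau$ strictly between these two numbers.
\end{proof}

\begin{example}\label{ex:three}
Let $C$ be the cyclic shift of order $3$, let $0<\beta<1$, and put $A=I-\beta C$. By Lemma \ref{realize}, there are type II splittings with $S_i=\beta e_ie_{i-1}^t$ for $i=1,2,3$, where indices are taken modulo $3$. Every $S_i$ and every product $S_jS_i$ is nilpotent, but $S_3S_2S_1=\beta^3e_0e_0^t$.

Thus all the single-step and two-step schemes have convergence factor zero. The three-step scheme has factor $\beta^3$, which attains \eqref{bound} and can be arbitrarily close to $1$. In particular, the additional inequalities assumed in \cite[Theorems 3.15 and 3.19]{SS} cannot simply be omitted.
\end{example}

\subsection{When the matrix is fixed}

The first inequality in \eqref{bound} is attained for every monotone matrix, and the constant in the second is nearly optimal for every such matrix. The logarithmic estimate in the proof below is an instance of the log-convexity of the spectral radius, due to Kingman \cite{Kingman}. We prove the form needed here directly.

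\begin{theorem}\label{each}
Let $A$ be monotone and $\beta=\beta(A)$.
\begin{itemize}
\item[(i)] For any $\delta_1,\dots,\delta_m\in[0,1)$, there are type II splittings of $A$ with $d_i=\delta_i$ for which the first inequality in \eqref{bound} is an equality.
\item[(ii)] There are two type II splittings of $A$ with $\rho_1=\rho_2=0$ and $\beta^4\le\rho(\cH)\le\beta^2$.
\end{itemize}
Consequently, if \eqref{intro} holds for all $m$ and all type II splittings of $A$ with some $\beta'\in[0,1)$ in place of $\beta$, then $\beta'\ge\beta^2$. In particular, $1-\beta'\le2(1-\beta)$.
\end{theorem}

\begin{proof}
Choose $Z\in\cZ$ with $\rho(Z)=\beta$.

(i) Apply Lemma \ref{realize} to $S_i=\delta_iI+(1-\delta_i)Z$, which has spectral radius $\delta_i+(1-\delta_i)\beta<1$. An eigenvector of $Z$ for $\beta$ is an eigenvector of $S_m\cdots S_1$ for $\prod_i(\beta+(1-\beta)\delta_i)$. Together with Theorem \ref{main}, this gives equality.

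(ii) If $\beta=0$, take $U_1=U_2=A$. Suppose that $\beta>0$. The matrix $Z$ has an irreducible principal submatrix with spectral radius $\beta$, on an index set $\Omega$. Replacing all entries outside $\Omega\times\Omega$ by zero keeps $Z$ in $\cZ$, so we may assume that they vanish.

Let $u$ and $v$ be positive left and right eigenvectors of this submatrix for $\beta$, with $u^tv=1$. For $i,j\in\Omega$, put
\[
\mu_{ij}=u_iZ_{ij}v_j/\beta,\qquad \pi_i=u_iv_i .
\]
Then $\sum_j\mu_{ij}=\sum_j\mu_{ji}=\pi_i$, $\sum_i\pi_i=1$ and $\mu_{ii}=0$.

A uniformly random partition of $\{1,\dots,n\}$ into two parts separates any two distinct indices with probability $1/2$. Hence there is a partition for which the separated pairs $(i,j)$ have total $\mu$-weight at least $1/2$. With respect to this partition, write $Z=Z_d+Z_c$, where $Z_d$ is block diagonal and $Z_c$ has zero diagonal blocks.

Put $t_{ij}=\beta^{-2}$ for separated pairs and $t_{ij}=1$ otherwise. The matrix $Z_d+\beta^{-2}Z_c$ has entries $t_{ij}Z_{ij}$ and is irreducible on $\Omega$. Let $\sigma>0$ be its spectral radius, and let $y$ be a corresponding eigenvector that is positive on $\Omega$ and zero elsewhere. For $i\in\Omega$,
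\[
\sigma\,\frac{y_i}{v_i}=\beta\sum_{j\in\Omega}\frac{\mu_{ij}}{\pi_i}\,t_{ij}\,\frac{y_j}{v_j}.
\]
Take logarithms, use concavity, multiply by $\pi_i$ and sum over $i\in\Omega$. The terms $\log(y_i/v_i)$ cancel, because $\mu$ has equal row and column sums. We obtain
\[
\log\sigma\ge\log\beta+\sum_{i,j\in\Omega}\mu_{ij}\log t_{ij}
\ge\log\beta+\tfrac12\log\beta^{-2}=0 .
\]
Thus $\sigma\ge1$, and so $Z_cy\ge\beta^2(I-Z_d)y$. Since $\rho(Z_d)\le\beta<1$, we have $(I-Z_d)^{-1}\ge0$, and therefore $(I-Z_d)^{-1}Z_cy\ge\beta^2y$. It follows that the nonnegative matrix
\[
M=Z_c(I-Z_d)^{-1}=\begin{bmatrix}0&M_{12}\\M_{21}&0\end{bmatrix}
\]
has $\rho(M)\ge\beta^2$.

The inequality $A^{-1}Z\le A^{-1}$ reads $A^{-1}Z_c\le A^{-1}(I-Z_d)$. Multiplying on the right by $(I-Z_d)^{-1}$ gives $A^{-1}M\le A^{-1}$. So Lemma \ref{realize} applies to the nilpotent matrices
\[
S_1=\begin{bmatrix}0&0\\M_{21}&0\end{bmatrix},\qquad
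S_2=\begin{bmatrix}0&M_{12}\\0&0\end{bmatrix}.
\]
For the resulting splittings, $\rho(\cH)=\rho(M_{12}M_{21})=\rho(M)^2\ge\beta^4$. The upper bound is Theorem \ref{main}.

Finally, applying \eqref{intro} with $\beta'$ to these two splittings gives $(\beta')^2\ge\beta^4$. Hence $1-\beta'\le1-\beta^2\le2(1-\beta)$.
\end{proof}

Both estimates in \eqref{bound} are attained for the standard model problem.

\begin{example}
Let $A=D-B$ be the five-point discretization of Laplace's equation on the unit square, with Dirichlet conditions and mesh width $1/N$, $N\ge3$. Then $\beta(A)=\rho(D^{-1}B)=\cos(\pi/N)$.

For $U_i=c_iD$ with $c_i\ge1$, we have $S_i=(1-1/c_i)I+BD^{-1}/c_i$ and $d_i=1-1/c_i$. As in Theorem \ref{each}(i), the first inequality in \eqref{bound} is an equality:
\[
\rho(\cH)=\prod_i\Bigl(1-\frac{1-\cos(\pi/N)}{c_i}\Bigr).
\]
For $N=21$ and $(c_1,c_2,c_3)=(1,1.5,1.75)$, the successive partial products are $0.9888$, $0.9815$ and $0.9752$. These agree with the values reported for order $400$ in \cite[Table 1]{SS}.

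In the red--black ordering, $BD^{-1}$ has zero diagonal blocks. Taking its two off-diagonal blocks separately as $S_1$ and $S_2$ gives $\rho_1=\rho_2=0$ and $\rho(\cH)=\cos^2(\pi/N)$. Here the second estimate in \eqref{bound} is attained as well.
\end{example}

The last example shows that Theorem \ref{main} and Corollary \ref{typeI} cannot be merged by allowing the two types to be mixed.

\begin{example}
Let $A$ be any irreducible nonsingular $M$-matrix of order at least $2$. From $(A^{-1}A)_{11}=1$ and $A^{-1}>0$, we get $A_{11}(A^{-1})_{11}>1$. Put $K=se_1e_1^t$ with $0<s<1$.

The splitting with $U_1=A(I-K)^{-1}$ is of type I and has $T_1=K$. Lemma \ref{realize} gives a type II splitting with $S_2=K$, so that $T_2=A^{-1}KA$. The product $T_2T_1$ has rank one and trace $s^2A_{11}(A^{-1})_{11}$. Hence $\rho(T_2T_1)>1$ when $s$ is close to $1$.
\end{example}

\section{Conclusion}

For type II splittings of a group monotone matrix, Theorem \ref{main} replaces the conclusion $\rho(\cH)<1$ of \cite{SS} by a bound in terms of the individual convergence factors and the Jacobi radius. It holds for any number of splittings and needs no additional hypothesis on them. By Theorem \ref{sharp}, no smaller bound in terms of these quantities is valid when there are at least two splittings. By Theorem \ref{each}, the constant $1-\beta(A)$ is optimal within a factor of two for every monotone matrix. Theorem \ref{nonstat} extends convergence to infinite sequences of splittings and characterizes convergence to $A^{\#}b$ from every starting index. We have not determined the exact worst case for a fixed matrix with arbitrary prescribed factors $\rho_i$, and we have not treated the semiconvergence questions of \cite[Section 4]{SS}.

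\begin{thebibliography}{99}

\bibitem{BS} M. Benzi, D. B. Szyld, Existence and uniqueness of splittings for stationary iterative methods with applications to alternating methods, Numer. Math. 76 (1997) 309--321.

\bibitem{BP74} A. Berman, R. J. Plemmons, Cones and iterative methods for best least squares solutions of linear systems, SIAM J. Numer. Anal. 11 (1974) 145--154.

\bibitem{BPbook} A. Berman, R. J. Plemmons, Nonnegative Matrices in the Mathematical Sciences, SIAM, Philadelphia, 1994.

\bibitem{BN} V. D. Blondel, Yu. Nesterov, Polynomial-time computation of the joint spectral radius for some sets of nonnegative matrices, SIAM J. Matrix Anal. Appl. 31 (2009) 865--876.

\bibitem{BEN} R. Bru, L. Elsner, M. Neumann, Convergence of infinite products of matrices and inner--outer iteration schemes, Electron. Trans. Numer. Anal. 2 (1994) 183--193.

\bibitem{CP} J.-J. Climent, C. Perea, Convergence and comparison theorems for a generalized alternating iterative method, Appl. Math. Comput. 143 (2003) 1--14.

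\bibitem{FS} A. Frommer, D. B. Szyld, Weighted max norms, splittings, and overlapping additive Schwarz iterations, Numer. Math. 83 (1999) 259--278.

\bibitem{GM} C. K. Giri, D. Mishra, Additional results on convergence of alternating iterations involving rectangular matrices, Numer. Funct. Anal. Optim. 38 (2017) 160--180.

\bibitem{Howard} R. A. Howard, Dynamic Programming and Markov Processes, MIT Press, 1960.

\bibitem{Kingman} J. F. C. Kingman, A convexity property of positive matrices, Quart. J. Math. 12 (1961) 283--284.

\bibitem{Mishra} D. Mishra, Proper weak regular splitting and its application to convergence of alternating iterations, arXiv:1602.01972.

\bibitem{NSM} A. K. Nandi, J. K. Sahoo, D. Mishra, Three-step alternating iterations for index 1 and non-singular matrices, Numer. Algorithms 84 (2020) 457--483; see also arXiv:1811.12246.

\bibitem{SS} V. Shekhar, P. Sharma, Additional results on convergence and semiconvergence of three-step alternating iteration scheme for singular linear systems, arXiv:2305.04569 (2023).

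\bibitem{Wei} Y. Wei, Index splitting for the Drazin inverse and the singular linear system, Appl. Math. Comput. 95 (1998) 115--124.

\bibitem{Woz} Z. I. Wo\'znicki, Matrix splitting principles, Int. J. Math. Math. Sci. 28 (2001) 251--284.

\end{thebibliography}

\end{document}
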